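# The Shape of Berk–Nash Rationalizable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berk–Nash rationalizability makes all players respond to one common forecast, so the set of profiles it predicts need not be a product. We ask which sets it can be. We give a complete answer for linear-quadratic network games with actions in $[0,1]$, where classical rationalizability always yields a box. A set describes the Berk–Nash rationalizable behavior of $d$ players in such a game if and only if it is a nonempty compact convex set clipped to the unit cube. The total number of players needed depends only on $d$, and the game can be chosen so that learning converges to its unique equilibrium. With rational coefficients, the bounds on a player's action can be uncomputable numbers. On one fixed network, deciding whether the rationalizable set is a singleton is equivalent to the halting problem. For almost every game, however, the set can be approximated with a finite certificate of accuracy. The same results hold for a single agent with a misspecified Gaussian model.

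## 1 Introduction

Rationalizability (Bernheim (1984), Pearce (1984), Brandenburger and Dekel (1987)) is useful partly because its predictions have a simple form. It is defined player by player, so it predicts a product set. When actions are real numbers and payoffs are strictly concave in own action, it predicts an interval for each player, and the analyst need only track the endpoints.

Esponda and Pouzo (2025, henceforth EP) show that learning from a shared history supports a sharper concept. A set of profiles is *self-justified* if each of its elements is a joint best response to a single distribution over the set, with beliefs fitted to that distribution. The largest such set is the Berk–Nash rationalizable set. EP prove that it contains every limit action of Bayesian learning, and they propose it as a tractable substitute for studying the dynamics. In correctly specified and identified two-player games, it is the classical set. With more players it need not be a product, and it is natural to ask what form it takes instead.

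We answer this question for linear-quadratic games, the standard model of interaction on a network (Ballester, Calvó-Armengol and Zenou (2006), Bramoullé, Kranton and D'Amours (2014)). Best responses in these games are affine functions clipped to the action interval. It follows at once that the rationalizable behavior of any group of players is a convex set, clipped coordinate by coordinate. Our main result is that there is no other restriction. Moreover, the size of the game need not grow with the complexity of the target. For each $d$, a finite-dimensional family of games generates *every* compact convex subset of $[0,1]^d$ exactly.

This richness does not come from complicated dynamics. In the games we construct, equilibrium is unique, best-response iteration reaches it in five steps, and EP's learning process converges to it. The source is the common forecast. Because everyone responds to the same distribution, some players can check linear conditions on it. The conditions can require that it average several profiles, each of which passed the same checks. Self-justification then expresses an infinite tree of linear inequalities.

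The construction also determines what can be computed. With rational coefficients, the classical rationalizable box has rational corners and is found by linear programming. By contrast, the upper endpoint of a player's Berk–Nash rationalizable interval can be any number in $(0,1]$ that is approximable from above, computable or not. EP's sufficient condition for convergence, that the rationalizable set be a singleton, is undecidable. Two positive results delimit these conclusions. When the set is a singleton, finitely many rounds of elimination prove it. And for almost every game, finite self-justified sets approximate the rationalizable set from within, which tells the analyst when elimination can stop.

The closest results in game theory concern Nash equilibrium. Following Datta (2003), Levy (2016) and Vigeral and Viossat (2016) show that every nonempty compact semialgebraic set of mixed profiles is a projection of the equilibrium set of a finite game. There the game grows with the target, and only semialgebraic targets are possible. Evans and Guesnerie (1993) compare iteration of expectations with rationalizability in linear models, as criteria for the stability of an equilibrium. Zhu and Han (2026) study Berk–Nash equilibrium in linear-quadratic network games. Fayaz-Bakhsh and Fazli (2026) study a different non-product version of rationalizability, based on who observes whom, and show that its elimination procedure need not terminate.

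On the computational side, Blondel et al. (2001) prove that stability of clipped linear maps is undecidable. Their difficulty lies in the orbits of the map, which are trivial in our games. Monniaux (2017, 2026) proves undecidability results for polyhedral invariants of programs, and the earlier paper encodes discrete states as vertices of a simplex, as we do. Ahmadi and Günlük (2018) study sets defined by linear constraints along all trajectories of several linear maps. We also borrow the idea of storing infinite information in one real coefficient (Siegelmann and Sontag (1994)) and the use of Diophantine equations in games (Prasad (1991)). Our characterization for rational coefficients is in the spirit of Hochman and Meyerovitch (2010).

Section 2 states the characterization for a single agent, and Section 3 states it for games. Section 4 proves both. Section 5 compares the concept with classical rationalizability when coefficients are rational. Section 6 presents the positive results.

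## 2 Single-agent problem

**Primitives.** An agent chooses $a\in\mathbb A=[0,1]^n$ and observes
$$y=b+Ga+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I),$$
where $b\in\mathbb R^n$ and $G$ is an $n\times n$ matrix. Her payoff is $a\cdot y-|a|^2/2$. She believes that $y=\theta+\varepsilon$, where $\theta$ lies in a compact box $\Theta\supseteq b+G\mathbb A$. She may be a multiproduct firm that neglects its effect on prices. We call $(G,b)$ a *problem* of dimension $n$. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the sup norm or its operator norm, and $\mathbb N=\{0,1,\dots\}$.

**Solution concept.** Write $[v]=\min\{1,\max\{0,v\}\}$. We apply this clipping to vectors coordinatewise and to sets pointwise. Define
$$T(z)=[b+Gz].$$
The Kullback–Leibler divergence at $(\theta,a)$ is $|\theta-b-Ga|^2/2$. An action distribution with mean $z$ therefore has the unique best fit $\theta=b+Gz$, and the optimal action under that belief is $T(z)$. Hence EP's operator is
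$$\Gamma(A)=T(\operatorname{conv}A).\tag{1}$$
A set $A$ is self-justified if $A\subseteq\Gamma(A)$. The Berk–Nash rationalizable set $\mathcal B$ is the union of all such sets. Equilibria are the fixed points of $T$. By EP's Theorem 2, $\mathcal B$ is nonempty and compact, and
$$\mathcal B=\Gamma(\mathcal B)=\bigcap_kB^k,\qquad B^0=\mathbb A,\quad B^{k+1}=\Gamma(B^k).$$
We write $\mathcal B_d$ for the projection of $\mathcal B$ on the first $d$ coordinates.

**Example (A disc).** Let $n=3$. For this example only, rescale actions and clipping to $[-1,1]$. Let $b=0$ and $(Gz)^i=(3z^{i+1}-5z^{i+2})/7$, with indices modulo 3. Then $G$ multiplies $(1,1,1)$ by $-2/7$ and rotates the plane $\sum_iz^i=0$ through an angle with cosine $1/7$. The angle is an irrational multiple of $\pi$, since $2/7$ is not an algebraic integer. We claim that
$$\mathcal B=\Big\{a:\ \textstyle\sum_ia^i=0,\ |a|^2\le 3/2\Big\}.$$
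This is the largest centered disc in the plane that fits in the cube, and it is self-justified.

Conversely, let $a=Tz$ have maximal norm in $\mathcal B$, with $z\in\operatorname{conv}\mathcal B$. Equality must hold throughout $|a|\le|Gz|\le|z|\le|a|$. So $a=Gz$, the point $z$ lies in the plane, and $z\in\mathcal B$ by strict convexity. Repeating the argument gives a dense subset of a circle inside the cube. Hence $|a|^2\le3/2$.

It follows that for every $z\in\operatorname{conv}\mathcal B$, the planar component of $Gz$ lies in the cube. Clipping moves each coordinate toward that component, so $|\sum_i(Tz)^i|\le\frac27|\sum_iz^i|$. Maximizing over $z$ shows that $\mathcal B$ lies in the plane. ♦

**Learning.** Let $\bar a_t$ and $\bar y_t$ be the averages of the first $t$ actions and consequences. A myopic Bayesian agent with a full-support prior satisfies, almost surely,
$$a_{t+1}-T(\bar a_t)\to0.\tag{2}$$
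Indeed, $\bar y_t-b-G\bar a_t\to0$, and the posterior has density proportional to $\exp(-t|\theta-\bar y_t|^2/2)$ relative to the prior. For each radius, balls centered in $\Theta$ have prior mass bounded away from zero. So the posterior mean differs from $b+G\bar a_t$ by a vanishing amount.

**Definition 1.** *A problem has* trivial dynamics *if there is $a^*$ such that $T^5(z)=a^*$ for all $z\in\mathbb A$, and every sequence in $\mathbb A$ satisfying (2) converges to $a^*$.*

In that case $a^*$ is the unique equilibrium.

**Characterization.**

**Theorem 1.** *For every $d\geq 1$ there is an integer $n(d)$ such that the following are equivalent for $R\subseteq[0,1]^d$.*

1. *$R=\mathcal B_d$ in some problem.*
2. *$R=[C]$ for a nonempty compact convex set $C\subseteq\mathbb R^d$.*
3. *$R=\mathcal B_d$ in a problem of dimension at most $n(d)$ with trivial dynamics.*

Clipped convex sets include all nonempty compact convex subsets of the cube, but they may also bend along its faces. For instance, the segment from $(-1,1)$ to $(1,-1)$ clips to two adjacent edges of the square.

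## 3 Games

### 3.1 Setup

A *linear-quadratic game* is a pair $(G,b)$ in which $G$ has zero diagonal. Player $i$ chooses $a^i\in[0,1]$ and receives $a^iy^i-(a^i)^2/2$, with $y=b+Ga+\varepsilon$ as before. Players know this equation, so the game is correctly specified and identified.

The unique joint best response to a common forecast with mean $z$ is $T(z)$. EP's operator is therefore again (1), and the Nash equilibria are the fixed points of $T$.

In EP's learning model, forecasts converge to the corresponding marginals along any subsequence on which the empirical distribution of play converges. By compactness, this implies (2). Definition 1 thus applies to games as it stands.

### 3.2 Characterization

**Theorem 2.** *A set $R\subseteq[0,1]^d$ equals $\mathcal B_d$ in some linear-quadratic game if and only if $R=[C]$ for a nonempty compact convex $C\subseteq\mathbb R^d$. The game can be chosen to have at most $2n(d)$ players and trivial dynamics.*

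To pass from problems to games, we use two teams that respond to each other. The *double* of a problem is the $2n$-player game with best-response map $\tilde T(z,z')=(Tz',Tz)$. Its matrix has zero diagonal.

**Lemma 1.** *If a problem has rationalizable set $\mathcal B$, its double has rationalizable set $\mathcal B\times\mathcal B$.*

*Proof.* We have $\operatorname{conv}(A\times A)=\operatorname{conv}A\times\operatorname{conv}A$. By induction, the $k$th round of elimination in the double leaves $B^k\times B^k$. □

### 3.3 Example

The matrix in the example of Section 2 has zero diagonal, so it defines a three-player game. Since $(3+5)/7>1$, every action is a best response to some conjecture, and classical rationalizability predicts the whole cube. A common forecast reduces the cube to a flat disc. It excludes no individual action, but it determines the sum of the three actions exactly.

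## 4 Every clipped convex set is rationalizable

The proof has two parts. We first describe an arbitrary convex set by inequalities that are generated by finitely many linear maps. We then build a problem in which self-justification enforces exactly those inequalities.

**Shift representations.** For a function $h:\mathbb N^m\to\mathbb R$, define the shifts $(S_jh)(\nu)=h(\nu+e_j)$ for $j=1,\dots,m$.

**Definition 2.** *A* shift representation *of $C\subseteq[-1,1]^d$ consists of an integer $m\ge3$, a nonzero finite-dimensional space $V$ of functions on $\mathbb N^m$ with $S_jV=V$ for all $j$, and an affine map $x\mapsto f_x$ from $\mathbb R^d$ to $V$, such that*
$$C=\{x\in[-1,1]^d:\ f_x(\nu)\ge0\text{ for all }\nu\in\mathbb N^m\}.$$
*It is* rational *if, in a given basis of $V$, the shifts, the functional $h\mapsto h(0)$, and the map $x\mapsto f_x$ have rational coefficients.*

We use the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem; see Davis (1973). It states that for every recursively enumerable $\mathcal E\subseteq\mathbb N^p$ there is an integer polynomial $\Pi$ such that $e\in\mathcal E$ if and only if $\Pi(e,u)=0$ for some tuple $u$ of natural numbers.

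**Lemma 2.** *Every compact convex $C$ with $0\in C\subseteq[-1,1]^d$ has a shift representation in which $m$ and $\dim V$ are bounded in terms of $d$ alone.*

*Proof.* Fix a computable sequence $(\alpha_k)_{k\ge1}$ of nonzero vectors in $\mathbb Z^d$ in which each such vector appears infinitely often. Let $t_1=1$ and $t_{k+1}=8kt_k$. Apply DPRM to the set of triples $(\alpha_k^+,\alpha_k^-,t_k)\in\mathbb N^{2d+1}$, where $\alpha_k^\pm$ are the positive and negative parts of $\alpha_k$. This gives a polynomial $\Pi$ in $\nu=(\alpha^+,\alpha^-,t,u)$ that does not depend on $C$.

Let $H_C(\alpha)=\max_{x\in C}\alpha\cdot x$, and put $c_k=H_C(\alpha_k)/(2\|\alpha_k\|_1)\in[0,1/2]$. We claim that there is an angle $\varphi$ with
$$c_k\le\cos(t_k\varphi)\le c_k+1/k\qquad\text{for all }k.\tag{3}$$
Choose nested closed intervals $I_k$ such that $t_kI_k$ is a translate of $[\arccos c_k-1/k,\ \arccos c_k]$ by a multiple of $2\pi$. This is possible because $t_{k+1}I_k$ has length $8>2\pi+1$. Since $\arccos c_k\in[\pi/3,\pi/2]$, any $\varphi\in\bigcap_kI_k$ satisfies (3).

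Write $\alpha=\alpha^+-\alpha^-$ and $\bar\alpha=\sum_i(\alpha_i^++\alpha_i^-)$. Define
$$f_x(\nu)=\bar\alpha\,\big(2\cos(t\varphi)+3\Pi(\nu)^2\big)-\alpha\cdot x.$$
If $\Pi(\nu)\ne0$, then $f_x(\nu)\ge\bar\alpha-\alpha\cdot x\ge0$ on $[-1,1]^d$. The zeros of $\Pi$ impose exactly the inequalities
$$\alpha_k\cdot x\le2\|\alpha_k\|_1\cos(t_k\varphi),\qquad k\ge1.$$
By (3), the right side lies between $H_C(\alpha_k)$ and $H_C(\alpha_k)+2\|\alpha_k\|_1/k$. Each direction recurs infinitely often, so these inequalities are equivalent to $\alpha\cdot x\le H_C(\alpha)$ for all $\alpha\in\mathbb Z^d$. That is, they define $C$.

Finally, let $V$ consist of the functions $P_0(\nu)+P_1(\nu)\cos(t\varphi)+P_2(\nu)\sin(t\varphi)$, where the $P_i$ are polynomials of degree at most $2\deg\Pi+1$. Shifting any variable by $\pm1$ preserves this form, so $S_jV=V$. □

The whole set $C$ is thus stored in the single number $\varphi$.

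**From representations to problems.**

**Proposition 1.** *Let $(m,V,f)$ be a shift representation of $C\subseteq[-1,1]^d$. Let $N\ge1$ be an integer, and let $\Lambda:\mathbb R^d\to\mathbb R^d$ be affine. There is a problem, with dimension depending only on $d$, $m$, $\dim V$ and $N$, such that:*

*(a) if $C\supseteq[-1/N,1/N]^d$, then $\mathcal B_d=[\Lambda C]$;*

*(b) if $C=\varnothing$, then $\mathcal B$ is a singleton;*

*(c) the problem and its double have trivial dynamics.*

*If the representation and $\Lambda$ are rational, then $(G,b)$ is rational and can be computed from them. For representations in which $f_x$ does not vary with $x$, the function $f$ affects only $b$.*

The idea is that an action stores a point $x$ and a function $h\in V$. To justify that action without raising an alarm, one needs $h(0)\ge0$, together with other actions that store multiples of $S_1h,\dots,S_mh$ and $f_x$. This can continue forever only if $f_x$ is nonnegative everywhere. Actions that raise the alarm may also be rationalizable. We make them pull $x$ toward the origin, so that they do not enlarge the projection.

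*Proof.* Identify $V$ with $\mathbb R^{\dim V}$ through a basis, and let $\mathbf 1$ be the coordinate vector of ones. Rescale $f$ so that $\|f_x\|\le1/2$ on $[-1,1]^d$. Choose a rational $\kappa>0$ with
$$\kappa(m+2)\max\{1,\|S_1\|,\dots,\|S_m\|\}\le1.$$

The coordinates of an action are, in order:

- outputs $o\in[0,1]^d$;
- $4Nd$ *carriers*, which store $x$;
- selectors $s_0,\dots,s_m\in[0,1]$;
- registers $r_0,\dots,r_m\in[0,1]^{\dim V}$;
- finitely many monitors $w_k\in[0,1]$;
- an alarm $g\in[0,1]$.

We write $g(z)$, $s_j(z)$, and so on for the coordinates of $z$. We define $(G,b)$ by giving each coordinate of $Tz$ as a clipped affine function of $z$.

*Carriers.* For $\xi\in\mathbb R$ and $g\in[0,1]$, let
$$\psi(\xi,g)=\sum_{k=0}^{N-1}\Big(\big[\xi-\tfrac kN\big]-\big[\xi-\tfrac{k+1-g}N\big]\Big),\qquad \chi(\xi,g)=\psi(\xi,g)-\psi(-\xi,g).$$
Each summand lies in $[0,(1-g)/N]$. If $\xi=(k+\tau)/N$ with $0\le k<N$ and $\tau\in[0,1]$, then $\chi(\xi,g)=(k(1-g)+\min\{\tau,1-g\})/N$. Since $\chi$ is odd in $\xi$, we obtain
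$$|\chi(\xi,g)|\le1-g\ \text{ for all }\xi,\qquad |\chi(\xi,g)-(1-g)\xi|\le g/N\ \text{ for }|\xi|\le1.\tag{4}$$

The function $\chi$ is a signed sum of $4N$ clipped affine terms. For each $i\le d$, assign one carrier to each term, and let $X_i(z)$ be the sum of these carriers with the same signs. In $Tz$, each carrier equals its term evaluated at $(X_i(z),g(z))$. Then $X$ is linear, and
$$X_i(Tz)=\chi(X_i(z),g(z)).\tag{5}$$
By (4), $X(z)\in[-1,1]^d$ for every $z\in\operatorname{conv}\mathcal B$. If such a $z$ has $g(z)=0$, then $X(Tz)=X(z)$.

*Remaining coordinates.* Define affine functions of $z$ by
$$p_j=(m+2)s_j-1,\qquad q_j=r_j-\tfrac12s_j\mathbf 1\in V,\qquad q=(\kappa S_1)^{-1}q_1\in V.$$
Note that $\sum_jp_j=1$ if and only if $\sum_js_j=1$. Let $P\subseteq\mathbb A$ be the polytope on which
$$\begin{gathered}p_j\ge0\ \ (0\le j\le m),\qquad \textstyle\sum_jp_j=1,\qquad \|q\|\le\tfrac12,\qquad q|_{\nu=0}\ge0,\\ q_0=\kappa f_{X},\qquad q_j=\kappa S_jq\ \ (1\le j\le m).\end{gathered}\tag{6}$$
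Write (6) as a finite list of affine inequalities $\ell_k(z)\le0$. Include $-p_j$ and $\sum_jp_j-1$ among the $\ell_k$, and assign one monitor to each inequality. Set
$$\begin{aligned}o(Tz)&=[\Lambda X], & s_j(Tz)&=[2p_j-1-Lg],\\ w_k(Tz)&=[\ell_k], & r_j(Tz)&=[q+(p_j-\tfrac12-Lg)\mathbf 1],\\ g(Tz)&=[2g+\textstyle\sum_kw_k],\end{aligned}\tag{7}$$
with right sides evaluated at $z$. The integer $L$ is large enough that $s(Tz)=0$ and $r(Tz)=0$ whenever $z\in\mathbb A$ and $g(z)=1$.

The claims about dimension and coefficients can be read off this definition. In particular, $f$ appears only in the monitors for $q_0=\kappa f_X$.

*Step 1: Selectors.* Suppose $z\in P$ and $g(z)=0$. Then $s_j(Tz)=[2p_j-1]\le p_j$, with equality only if $p_j\in\{0,1\}$. Hence $\sum_js_j(Tz)\le1$, with equality if and only if $p(z)$ is a unit vector $e_k$. In that case
$$s(Tz)=e_k,\qquad r_k(Tz)=q(z)+\tfrac12\mathbf 1,\qquad r_j(Tz)=0\ \ (j\ne k).\tag{8}$$

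*Step 2: Quiet actions store points of $C$.* Let $\mathcal Q=\{a\in\mathcal B:g(a)=0,\ w(a)=0\}$. For each $a\in\mathcal B$, fix $z_a\in\operatorname{conv}\mathcal B$ with $a=Tz_a$. If $g(a)=0$, then (7) gives $g(z_a)=0$ and $w(z_a)=0$. Since all coordinates are nonnegative,
$$g(a)=0\quad\Longrightarrow\quad z_a\in\operatorname{conv}\mathcal Q\ \text{ and }\ X(a)=X(z_a).\tag{9}$$

If $a\in\mathcal Q$, then $w(a)=0$ also gives $z_a\in P$. By Step 1, $\sum_js_j\le1$ on $\mathcal Q$. But $\sum_js_j(z_a)=1$. Therefore $z_a\in\operatorname{conv}\mathcal Q_1$ for every $a\in\mathcal Q$, where $\mathcal Q_1=\{a\in\mathcal Q:\sum_js_j(a)=1\}$.

Let $\mathcal K\subseteq V$ be the convex cone, including zero, generated by $\{q(z_a):a\in\mathcal Q_1\}$. By (8), $q_j(a)\in\{0,q(z_a)\}\subseteq\mathcal K$ for $a\in\mathcal Q_1$. Taking convex combinations,
$$q_j(z_a)\in\mathcal K\qquad\text{for all }a\in\mathcal Q\text{ and }0\le j\le m.$$
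For $j\ge1$, this says $\kappa S_jq(z_a)\in\mathcal K$, so $\mathcal K$ is closed under all shifts. By (6), every function in $\mathcal K$ is nonnegative at $\nu=0$. Hence every function in $\mathcal K$ is nonnegative on all of $\mathbb N^m$.

For $j=0$, we obtain $f_{X(z_a)}\ge0$. Thus $X(a)=X(z_a)\in C$ for every $a\in\mathcal Q$. Since $C$ is convex, (9) extends this conclusion:
$$a\in\mathcal B,\ g(a)=0\quad\Longrightarrow\quad X(a)\in C.\tag{10}$$

*Step 3: $X(\mathcal B)\subseteq C$ in case (a).* Let $\gamma(x)=\inf\{\lambda>0:x\in\lambda C\}$. This function is continuous and sublinear, and $C=\{\gamma\le1\}$. Let $a$ attain $\bar\gamma=\max_{\mathcal B}\gamma\circ X$, and put $g=g(z_a)$. By (4) and (5), $X(a)=(1-g)X(z_a)+gv$ for some $v\in[-1/N,1/N]^d\subseteq C$. Therefore
$$\bar\gamma\le(1-g)\bar\gamma+g.$$
If $\bar\gamma>1$, this forces $g=0$. Then $z_a$ is an average of actions in $\mathcal B$ with zero alarm. By (10), $X(a)=X(z_a)\in C$, a contradiction.

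*Step 4: $C\subseteq X(\mathcal B)$.* Let $V_+$ be the set of $h\in V$ with $h\ge0$ on $\mathbb N^m$ and $\|h\|\le1/2$. For $x\in C$, $h\in V_+$ and $0\le k\le m$, define an action $a(x,h,k)$ as follows. Its output is $[\Lambda x]$. Its carriers are the terms of $\chi$ evaluated at $(x_i,0)$, so that $X=x$. It has $s=e_k$ and $r_k=h+\frac12\mathbf 1$. All other coordinates are zero.

These actions form a self-justified set. Given $(x,h,k)$, let $\lambda_k=2/(m+2)$ and $\lambda_j=1/(m+2)$ for $j\ne k$. Put
$$h_0=\kappa f_x/\lambda_0,\qquad h_j=\kappa S_jh/\lambda_j\ \ (j\ge1),\qquad z=\sum_{j=0}^m\lambda_j\,a(x,h_j,j).$$
The choice of $\kappa$ ensures that each $h_j\in V_+$. At $z$ we have $X=x$, $p=e_k$, $q_j=\lambda_jh_j$, $q=h$, $g=0$ and $w=0$. So $z\in P$, and (7) and (8) give $Tz=a(x,h,k)$.

Steps 3 and 4 show that $X(\mathcal B)=C$. Hence $\mathcal B_d=[\Lambda X(\operatorname{conv}\mathcal B)]=[\Lambda C]$, which proves (a).

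*Step 5: The empty case.* Let $E=\{z\in\mathbb A:g=1,\ s=0,\ r=0,\ X=0\}$, a closed convex set. By (4), (5) and (7),
$$g(z)=1\ \Longrightarrow\ Tz\in E,\qquad\text{and }T\text{ has a constant value }a^*\text{ on }E.\tag{11}$$
If $C=\varnothing$, then (10) shows that $g_0=\min_{\mathcal B}g$ is positive. By (7), $g_0\ge[2g_0]$, so $g_0=1$. Applying (11) to $\mathcal B=T(\operatorname{conv}\mathcal B)$ gives first $\mathcal B\subseteq E$ and then $\mathcal B=\{a^*\}$. This proves (b).

Part (c) is proved in the Appendix. □

*Proof of Theorems 1 and 2.* In any problem or game, $\mathcal B_d=[C]$, where $C$ is the projection of $b+G\operatorname{conv}\mathcal B$ on the first $d$ coordinates. This proves necessity.

Conversely, every nonempty compact convex subset of $\mathbb R^d$ is an affine image $\Lambda C_0$ of a convex body $C_0\subseteq\mathbb R^d$, that is, of a compact convex set with interior. By John's (1948) theorem, an affine change of coordinates places $C_0$ between the centered Euclidean balls of radii $1/d$ and $1$. Then $[-1/d^2,1/d^2]^d\subseteq C_0\subseteq[-1,1]^d$. Apply Lemma 2 to $C_0$, and then Proposition 1 with $N=d^2$. The resulting dimension is bounded in terms of $d$. For games, take the double and use Lemma 1. □

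## 5 Relationship to rationalizability

Call a game *rational* if $G$ and $b$ have rational entries. For such games the classical concept is elementary.

**Proposition 2.** *In a rational game, the classical rationalizable set is a box with rational corners. It can be found by solving finitely many linear programs.*

*Proof.* Write $G=G^+-G^-$, using entrywise positive and negative parts. The Bernheim–Pearce operator maps the box with corners $l\le u$ to the box with corners $[b+G^+l-G^-u]$ and $[b+G^+u-G^-l]$. Its iterates decrease to the largest fixed box. Resolving each clip in all possible ways shows that the fixed pairs $(l,u)$ form a finite union of rational polytopes. The largest box is the unique maximizer of $\sum_i(u^i-l^i)$ on this union, so it is a vertex of one of the polytopes. □

A common forecast changes this conclusion completely. Say that a nonempty compact convex set $C$ is *computable from above* if an algorithm can list the pairs $(\alpha,\beta)\in\mathbb Z^d\times\mathbb Z$ with $\max_{x\in C}\alpha\cdot x<\beta$.

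**Theorem 3.** *Let $R\subseteq[0,1]^d$ have nonempty interior. Then $R=\mathcal B_d$ in some rational game if and only if $R=[C]$ for a convex body $C$ that is computable from above. The game can be chosen to have trivial dynamics.*

*Proof.* For necessity, let $C$ be the projection of $b+G\operatorname{conv}\mathcal B$. It has interior because its Lipschitz image $R$ does. The map $T$ is affine on each of $3^n$ rational polyhedra, so the sets $\operatorname{conv}B^k$ are rational polytopes that can be computed in turn. By compactness, the maximum of a linear function on $B^k$ decreases to its maximum on $\mathcal B$. Every strict inequality valid on $C$ is therefore detected in some round.

For sufficiency, write $C=\Lambda C_0$, where $\Lambda$ is a rational dilation and translation, and $[-1/N,1/N]^d\subseteq C_0\subseteq[-1,1]^d$ for some $N$. Then $C_0$ is also computable from above. With the notation of Lemma 2, apply DPRM to the triples $(\alpha^+,\alpha^-,\beta)\in\mathbb N^{2d+1}$ satisfying $\max_{C_0}\alpha\cdot x<\beta$. Set
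$$f_x(\nu)=\beta-\alpha\cdot x+\bar\alpha\,\Pi(\nu)^2,\qquad \nu=(\alpha^+,\alpha^-,\beta,u).$$
Where $\Pi\ne0$, this is nonnegative on the cube. The zeros of $\Pi$ give inequalities that define $C_0$. Taking $V$ to be the polynomials of sufficiently large bounded degree gives a rational shift representation. Apply Proposition 1 and Lemma 1. □

For $d=1$, the theorem identifies the bounds that the concept can place on an action. An interval with endpoints $0\le l<u\le1$ occurs if and only if $l$ is the limit of a nondecreasing computable sequence of rationals and $u$ is the limit of a nonincreasing one. Such numbers need not be computable (Specker (1949)). There is therefore a single rational game in which no algorithm approximates player 1's largest rationalizable action to every prescribed accuracy.

**Theorem 4.** *There is a rational matrix $G$ with zero diagonal such that deciding, for rational $b$, whether the game $(G,b)$ has a unique Berk–Nash rationalizable profile is many-one equivalent to the halting problem. The question remains undecidable under the promise that the game has trivial dynamics and that either $\mathcal B$ is a singleton or $\mathcal B_1=[0,1]$.*

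*Proof.* By DPRM, there is a polynomial $\Pi$ such that machine $e$ halts if and only if $\Pi(e,u)=0$ for some $u\in\mathbb N^m$. We may take $m\ge3$. Let $V$ be the polynomials in $u$ of degree at most $2\deg\Pi$. Let $d=N=1$, $\Lambda x=(1+x)/2$, and
$$f_x(u)=\Pi(e,u)^2-1.$$
The represented set is empty if $e$ halts, and is $[-1,1]$ otherwise. Proposition 1 and Lemma 1 give a game with trivial dynamics in which only $b$ depends on $e$. If $e$ halts, $\mathcal B$ is a singleton. Otherwise $\mathcal B_1=[0,1]$.

In the other direction, Proposition 3 below shows that the rational games with singleton $\mathcal B$ form a recursively enumerable set. □

In particular, no computable function of the game bounds the number of rounds needed to bring $B^k$ within $1/4$ of $\mathcal B$. Omitting the doubling step proves Theorems 3 and 4 for single-agent problems.

## 6 Extensions

Elimination approaches $\mathcal B$ from outside, but it does not say how much remains to be eliminated. We give two ways to supply that information. Both apply to problems and to games.

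### 6.1 A stopping rule

Fix an equilibrium $a^*$. In a rational game, one can be found by linear programming on the regions where $T$ is affine. Let $c=b+Ga^*$ and $M=\max\{1,\|G\|\}$. Define $\delta$ by letting $M\delta$ be the smallest nonzero number among the $|c^i|$ and $|c^i-1|$. Write $U(\eta)=\{z\in\mathbb R^n:\|z-a^*\|\le\eta\}$.

**Proposition 3.** *$\mathcal B=\{a^*\}$ if and only if there are $k$ and $l$ with*
$$B^k\subseteq U(\delta)\qquad\text{and}\qquad B^l\subseteq U\big(\delta/(2M^k)\big).$$

*Proof.* Necessity follows from compactness. For sufficiency, extend (1) to subsets of $\mathbb R^n$, and put $\eta=\delta/M^k$. We have $\Gamma^j(U(\eta))\subseteq U(\delta)$ for all $j$. For $j\le k$ this holds because $T$ is $M$-Lipschitz. For $j>k$ it holds because $\Gamma^j(U(\eta))\subseteq B^{j-1}$.

By the choice of $\delta$, for $\|v\|\le\delta$ and $\lambda\in[0,1]$,
$$T(a^*+\lambda v)-a^*=\lambda\big(T(a^*+v)-a^*\big).$$
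The inclusion $\Gamma^{l+1}(U(\eta))\subseteq B^l\subseteq U(\eta/2)$ therefore scales to $\Gamma^{l+1}(U(\lambda\eta))\subseteq U(\lambda\eta/2)$. Since $\mathcal B\subseteq U(\eta)$ is fixed by $\Gamma$, it lies in $U(\eta/2^i)$ for every $i$. □

### 6.2 Generic games

A finite self-justified set $F$ provides an inner bound, $F\subseteq\mathcal B\subseteq B^k$. These bounds need not meet. In the disc example the only nonempty finite self-justified set is $\{0\}$, since a point of maximal norm brings its whole backward orbit with it. Such failures are exceptional.

**Theorem 5.** *Fix $n$. For Lebesgue-almost every game, $\mathcal B$ is the closure of the union of the finite self-justified sets.*

*Moreover, there is an algorithm that takes a rational game and a rational $\epsilon>0$ and, whenever it halts, returns $k$ such that $B^k$ is within $\epsilon$ of $\mathcal B$ and correctly reports whether $\mathcal B$ is a singleton. For each $\epsilon$, it halts on all rational games in an open set of full measure. Both statements also hold for problems.*

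The proof uses the following lemma, which is proved in the Appendix.

**Lemma 3.** *For almost every game, and almost every problem, $\operatorname{conv}\mathcal B$ is a point or has nonempty interior relative to a face of $\mathbb A$ that contains it.*

*Proof of Theorem 5.* Let $Z=\operatorname{conv}\mathcal B$, and take $c$ in the relative interior of $Z$. For $\lambda>1$, consider the game with best-response map
$$T_\lambda(z)=T(c+\lambda(z-c)).$$
The set $Z'=c+(Z-c)/\lambda$ is a compact subset of the relative interior of $Z$. So $Z'\subseteq\operatorname{conv}F$ for some finite $F\subseteq\mathcal B$. For each $a\in\mathcal B$,
$$F\cup\{a\}\subseteq T(Z)=T_\lambda(Z')\subseteq T_\lambda(\operatorname{conv}F).$$
Thus every point of $\mathcal B$ belongs to a finite set that is self-justified for $T_\lambda$.

For a rational point $c$ and a rational open box $O$, let $\mathcal N_{c,O}$ be the set of games in which $c$ lies in the relative interior of $Z$, and $O$ meets $\mathcal B$ but meets no finite self-justified set. This set is Borel. Indeed, $\mathcal B$ is upper hemicontinuous in $(G,b)$, and meeting a self-justified set of a given size is a semialgebraic condition.

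In the coordinates $(G,\,b+Gc)$, passing to $T_\lambda$ multiplies $G$ by $\lambda$ and leaves $b+Gc$ fixed. By the first paragraph, $\mathcal N_{c,O}$ meets each such ray at most once. By Fubini's theorem it is null. By Lemma 3, for almost every game $Z$ is a point or has a rational point in its relative interior. There are countably many pairs $(c,O)$, so the first statement follows.

For the second, say that a game has a *certificate of order $k$* if there is a self-justified $F$ with at most $k$ points such that:

- $B^k$ lies within $\epsilon$ of $F$; and
- either $F$ has at least two points, or $F=\{a^*\}$ passes the test of Proposition 3 with both indices at most $k$.

Almost every game has a certificate of some order. By Carathéodory's theorem, having a certificate of order $k$ is a first-order condition on $(G,b)$ over the reals. Such conditions are decidable at rational points and define semialgebraic sets (Tarski (1951)). The algorithm tests $k=1,2,\dots$ in turn. Semialgebraic sets have null boundaries, so the union of the interiors of these sets has full measure. □

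We have not tried to minimize $n(d)$, which is large because it passes through DPRM. Two players always yield a box, and three already yield a disc. We do not know the smallest number of players for which Theorem 4 holds.

## 7 Appendix

### 7.1 Proof of Proposition 1(c)

*Best-response iteration.* Let $z\in\mathbb A$. If $p_j(z)\ge1/2$ for all $j$, then $\sum_jp_j(z)-1\ge1$ because $m\ge3$. So some monitor equals one at $Tz$. Otherwise $s_j(Tz)=0$ for some $j$. Then $-p_j(Tz)=1$, and some monitor equals one at $T^2z$. In both cases $g(T^3z)=1$, and (11) gives $T^5z=a^*$. Consequently $\tilde T^5\equiv(a^*,a^*)$.

*Learning.* It suffices to treat the double, since duplicating a sequence that satisfies (2) for $T$ gives one that satisfies it for $\tilde T$. Let $(a_t)$ be such a sequence, and let $\Omega$ be the compact set of limit points of $(\bar a_t)$.

Fix $\omega\in\Omega$ and times $t_k\to\infty$ with $\bar a_{t_k}\to\omega$. For $t\le t'$ we have $\|\bar a_{t'}-\bar a_t\|\le(t'-t)/t'$. By a diagonal argument, along a subsequence the maps $\tau\mapsto\bar a_{\lceil\tau t_k\rceil}$ converge pointwise on $(0,1]$ to a continuous path $(\zeta,\zeta')$. This path lies in $\Omega$ and equals $\omega$ at $\tau=1$. By (2) and bounded convergence,
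$$\zeta(1)=\int_0^1T(\zeta'(\tau))\,d\tau,\qquad \zeta'(1)=\int_0^1T(\zeta(\tau))\,d\tau.\tag{12}$$

Suppose $g(\zeta(1))=0$. By (12) and continuity, $g(T\zeta'(\tau))=0$ for all $\tau$. So $g$ and $w$ vanish along $\zeta'$. In particular $g(\zeta'(1))=0$, and by symmetry $g$ and $w$ vanish along $\zeta$. The monitor coordinates of (12) now show that both paths lie in $P$.

Thus $\sum_js_j(\zeta(1))=1$. By (12) and Step 1, $p(\zeta'(\tau))$ is a unit vector for every $\tau$. By continuity it is the same unit vector $e_k$ throughout. Then (8) and (12) give $s(\zeta(1))=e_k$. So $p_j(\zeta(1))=-1$ for $j\ne k$, contradicting $\zeta(1)\in P$.

By symmetry, both alarms are positive on $\Omega$. Let $g_0>0$ be the smallest value that either takes there. By (7) and (12), $g_0\ge[2g_0]$, so $g_0=1$. Now (11) and (12) give first $\Omega\subseteq E\times E$ and then $\Omega=\{(a^*,a^*)\}$. By (2), $a_t\to(a^*,a^*)$. □

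### 7.2 Proof of Lemma 3

*Generic conditions.* For almost every $(G,b)$, the following hold for every nonempty set $J$ of coordinates, with $H=G_{JJ}$.

(i) There is no nonzero $H$-invariant subspace on which $H$ has determinant $\pm1$.

(ii) For each vertex $v$ of $\mathbb A$, the vectors $H^k(b+Gv-v)_J$, $k\ge0$, span $\mathbb R^J$.

(iii) If $|J|\ge2$, then $H$ is invertible. Moreover, for every positive integer diagonal matrix $\bar D$ and every 0–1 diagonal matrix $D\notin\{0,I\}$, the matrices $\bar DH$ and $D$ generate the algebra of all matrices on $\mathbb R^J$.

A determinant in (i) is a product of eigenvalues. So (i) fails at only finitely many points of each ray $\{\lambda G:\lambda>0\}$.

Each of the countably many requirements in (ii) and (iii) holds off the zero set of a nonzero polynomial, provided that it holds at one point. For (ii), choose $b$ so that $(b+Gv-v)_J$ is a unit vector and, if $|J|\ge2$, let $H$ be a cyclic permutation. For (iii), let $\bar DH$ be a cyclic permutation in which the coordinates marked by $D$ are consecutive. Then $(I-D)\bar DHD$ has exactly one nonzero entry. Multiplying it on both sides by powers of $\bar DH$ gives every matrix unit. These examples have zero diagonal, so the argument covers games as well as problems.

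*The span of $\mathcal B$.* Assume (i)–(iii), and suppose $Z=\operatorname{conv}\mathcal B$ is not a point. Let $J$ be the set of coordinates that are neither identically zero nor identically one on $Z$. Let $W\subseteq\mathbb R^J$ be the span of $Z-Z$. We must show that $W=\mathbb R^J$.

Divide $Z$ into closed cells according to whether each $(b+Gz)^i$ is at most zero, in $[0,1]$, or at least one. Keep only the cells of full dimension in $Z$. They cover $Z$. For each cell, let $D$ be the 0–1 diagonal matrix marking the coordinates of $J$ assigned to the middle range. Since $T(Z)\subseteq Z$,
$$DHW\subseteq W.$$
Every $i\in J$ is marked in some cell. Otherwise the $i$th coordinate of $T$ would take values in $\{0,1\}$ on the connected set $Z$. It would then be identically zero or one on $\mathcal B=T(Z)$, contrary to $i\in J$. Three cases remain.

*Every cell has $D=I$.* Then $T$ is affine on $Z$, so $\mathcal B$ is convex and $T(Z)=Z$. Comparing volumes gives $|\det(H|_W)|=1$, contrary to (i).

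*Both $D=0$ and $D=I$ occur.* A cell with $D=0$ is mapped to a vertex $v$ of $\mathbb A$, so $v\in Z$. A cell with $D=I$ gives $HW\subseteq W$. On that cell we also have $(b+Gz-z)_J\in W$, and this affine condition extends to all of $Z$. Applying it at $v$ and using (ii) gives $W=\mathbb R^J$.

*Some cell has $D\notin\{0,I\}$.* Let $\bar D$ be the sum of the diagonal matrices of all cells. Then $\bar DHW\subseteq W$, with equality by invertibility. Hence $D\bar D^{-1}W=DHW\subseteq W$. The matrix $D$ is a polynomial in the diagonal matrix $D\bar D^{-1}$, so $DW\subseteq W$. Thus $W$ is invariant under both $\bar DH$ and $D$, and (iii) gives $W=\mathbb R^J$. □

## References

Ahmadi, Amir Ali, and Oktay Günlük. 2018. "Robust-to-dynamics optimization." arXiv:1805.03682.

Ballester, Coralio, Antoni Calvó-Armengol, and Yves Zenou. 2006. "Who's who in networks. Wanted: The key player." *Econometrica*, 74(5): 1403–1417.

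Bernheim, B. Douglas. 1984. "Rationalizable strategic behavior." *Econometrica*, 52(4): 1007–1028.

Blondel, Vincent D., Olivier Bournez, Pascal Koiran, and John N. Tsitsiklis. 2001. "The stability of saturated linear dynamical systems is undecidable." *Journal of Computer and System Sciences*, 62(3): 442–462.

Bramoullé, Yann, Rachel Kranton, and Martin D'Amours. 2014. "Strategic interaction and networks." *American Economic Review*, 104(3): 898–930.

Brandenburger, Adam, and Eddie Dekel. 1987. "Rationalizability and correlated equilibria." *Econometrica*, 55(6): 1391–1402.

Datta, Ruchira S. 2003. "Universality of Nash equilibria." *Mathematics of Operations Research*, 28(3): 424–432.

Davis, Martin. 1973. "Hilbert's tenth problem is unsolvable." *American Mathematical Monthly*, 80(3): 233–269.

Esponda, Ignacio, and Demian Pouzo. 2025. "Berk–Nash rationalizability." Working paper, October 29.

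Evans, George W., and Roger Guesnerie. 1993. "Rationalizability, strong rationality, and expectational stability." *Games and Economic Behavior*, 5(4): 632–646.

Fayaz-Bakhsh, Mojtaba, and MohammadAmin Fazli. 2026. "Who observes whom: Network rationalizability and its complexity." arXiv:2611.20110.

Hochman, Michael, and Tom Meyerovitch. 2010. "A characterization of the entropies of multidimensional shifts of finite type." *Annals of Mathematics*, 171(3): 2011–2038.

John, Fritz. 1948. "Extremum problems with inequalities as subsidiary conditions." In *Studies and Essays Presented to R. Courant on his 60th Birthday*, 187–204. New York: Interscience.

Levy, Yehuda John. 2016. "Projections and functions of Nash equilibria." *International Journal of Game Theory*, 45: 451–459.

Monniaux, David. 2017. "On the decidability of the existence of polyhedral invariants in transition systems." arXiv:1709.04382.

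Monniaux, David. 2026. "The existence of polyhedral invariants is undecidable for linear systems." arXiv:2609.31146.

Pearce, David G. 1984. "Rationalizable strategic behavior and the problem of perfection." *Econometrica*, 52(4): 1029–1050.

Prasad, Kislaya. 1991. "Computability and randomness of Nash equilibrium in infinite games." *Journal of Mathematical Economics*, 20(5): 429–442.

Siegelmann, Hava T., and Eduardo D. Sontag. 1994. "Analog computation via neural networks." *Theoretical Computer Science*, 131(2): 331–360.

Specker, Ernst. 1949. "Nicht konstruktiv beweisbare Sätze der Analysis." *Journal of Symbolic Logic*, 14(3): 145–158.

Tarski, Alfred. 1951. *A Decision Method for Elementary Algebra and Geometry.* Berkeley: University of California Press.

Vigeral, Guillaume, and Yannick Viossat. 2016. "Semi-algebraic sets and equilibria of binary games." *Operations Research Letters*, 44(1): 19–24.

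Zhu, Quanyan, and Zhengye Han. 2026. "Learning, misspecification, and cognitive arbitrage in linear-quadratic network games." arXiv:2603.17157.
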